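\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\one}{\mathbf{1}}

\title{Why the Straight-Through Estimator Works:\\ Wide Low-Bit Networks Train Like Full-Precision Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization-aware training (QAT) with the straight-through estimator differentiates a step function as if it were the identity. It nevertheless trains large networks on extremely coarse grids. We prove that the estimator is asymptotically exact for wide deep networks in the feature-learning scaling, at every fixed bitwidth including one bit. QAT started from a checkpoint follows full-precision training started from the \emph{rounded} checkpoint, with the hidden learning rates multiplied by an explicit constant. The result covers smooth networks of any fixed depth, trained from random initialization for any fixed number of steps of SGD or Adam. At width $n$, features and outputs agree up to $\widetilde O(n^{-1/4})$ for bounded batches, and up to $\widetilde O(n^{-1/8})$ for batches of any polynomial size. It follows that binary networks trained by SGD have the same infinite-width limit as full-precision networks, and that deep binary networks can be trained to arbitrarily small loss. For polynomially long runs from arbitrary dithered checkpoints, we prove a stationarity bound whose error floor vanishes with width, provided the run develops no outliers. The main tool is a uniform law showing that rounding acts linearly, in operator norm, on all learned updates at once. Its exponent $1/4$ cannot be improved by any rounding rule.
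\end{abstract}

\section{Introduction}

Low-bit weights make neural networks cheaper to store and to run. They can be obtained by rounding a trained model, which is the basic form of post-training quantization (PTQ). They can also be obtained by quantization-aware training (QAT). With the straight-through estimator (STE) \cite{bengio,courbariaux}, QAT is the iteration
\begin{equation}\label{eq:ste}
w_{k+1}=w_k-\eta\nabla f(Q(w_k)),
\end{equation}
and the deployed model is $Q(w_k)$. On coarse grids, rounding can destroy a model that QAT then repairs. Ternary language models trained by STE have even been reported to match full precision once they are large enough \cite{bitnet}.

Li, Ma and Cui \cite{LMC} ask why PTQ fails, what pretraining contributes to QAT, and why QAT differs from further full-precision training followed by PTQ. They show that \eqref{eq:ste} returns the deployed model to a low-loss basin, assuming a local landscape model in which the basin is wider than the rounding error of the entire parameter vector. Behind their questions lies a more basic one. What does \eqref{eq:ste} do in a deep network when the rounding error is as large as the weights themselves?

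We answer this question for wide networks. Up to a rescaling of the learning rate and an error that vanishes with width,
\[
\text{PTQ trains and then rounds, whereas QAT \emph{rounds and then trains in full precision}.}
\]
The constraint that the weights stay on the grid after the first rounding costs nothing in the limit.

The reason is a separation of scales. In the feature-learning scaling \cite{YH}, a hidden matrix has the form $W/\sqrt n+K/n$, where $W$ is the initialization and $K$ is learned. Both terms have operator norm of order one, but the entries of the second are much smaller. Training therefore changes the quantized value of about $\sqrt n$ weights in each row. We show that this sparse pattern of jumps approximates a fixed multiple of $K/n$ in operator norm, so the network cannot tell the two apart.

The difficulty is that $K$ is built from gradients that depend on all earlier jumps. Rounding is deterministic, and the same weight may cross a threshold many times, so there is no fresh randomness to average over. We prove the approximation simultaneously for a class of updates, and then show that the few neurons on which the actual update leaves this class do not amplify the error. Our contributions are the following.
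\begin{itemize}
\item We prove that rounding is uniformly linear on learned updates, with the optimal exponent (Theorem~\ref{thm:linear} and Proposition~\ref{prop:lower}). Rounding thus preserves what pretraining has learned, up to a scalar. It can still erase nearly all of the gain in loss, at any fixed bitwidth and training budget (Proposition~\ref{prop:ptq}).
\item We prove that QAT follows full-precision training from the rounded model, for a general class of architectures and optimizers (Theorem~\ref{thm:main} and Corollary~\ref{cor:commute}). No assumption is made on the loss landscape, and the data set may be larger than the network. We deduce the infinite-width limit of STE and a global convergence result at any depth (Corollaries~\ref{cor:limit} and~\ref{cor:global}).
\item For long runs without outliers, we prove stationarity and basin recovery with no condition relating the grid to the width of the basin (Theorem~\ref{thm:long} and Corollary~\ref{cor:basin}).
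\end{itemize}

\subsection{Related Work}

\paragraph{Theory of STE.}
Li et al.\ \cite{li17} prove convergence for convex losses up to a floor set by the grid. Two-layer networks with quantized activations are studied in \cite{yin,jeong,ying}, and high-dimensional linear regression in \cite{ichikawa}. The interpretation of STE as the derivative of a quantizer smoothed by noise is well established \cite{shekhovtsov}. Anderson and Berg \cite{anderson} observe that binarization approximately preserves dot products in high dimension. Xu, Li, Ma and Cui \cite{XLMC} postulate that, given the deployed point, each weight crosses a threshold with probability proportional to its update. They design an algorithm that samples such crossings, and show that its grid floor is unavoidable under smoothness alone. We analyze the deterministic iteration itself, and the matrix structure of network gradients makes the floor vanish.

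\paragraph{Wide quantized networks.}
The closest results are those of Daliri, Song and Yang \cite{daliri}, who compare two-layer one-bit networks with full precision in the kernel regime, and of Zhang, Yin and Wang \cite{zhang}, who derive a tangent kernel under stochastic rounding. Kim and Lee \cite{kim} study mean-field equations for smoothed quantizers and their subsequential limits. To our knowledge, no earlier result identifies the dynamics of a deep network with a hard quantizer in the feature-learning regime. Our training programs are a variant of the tensor programs of \cite{YH,YL}. The master theorems for those programs do not apply to \eqref{eq:ste}, because $Q$ is a discontinuous function of individual matrix entries.

\paragraph{Random matrices.}
An entrywise function of a random matrix plus an \emph{independent} low-rank signal is known to behave like transformed noise plus a rescaled signal \cite{feldman,guionnet}. Feldman \cite{feldman} allows discontinuous functions. Theorem~\ref{thm:linear} is a uniform version for quantizers, in which the signal may depend on the noise and have any rank. Uniformity plays a similar role in one-bit compressed sensing \cite{PV}. Our proofs borrow the discrepancy approach to sparse random graphs \cite{BN,FO}, the max norm \cite{SS}, and the leave-one-out method for first-order iterations \cite{han}.

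\section{Wide Networks on a Fixed Grid}

A \emph{quantizer} is a nondecreasing, nonconstant function $Q:\R\to\R$ with finitely many values, such as the sign function. It acts entrywise and does not depend on the width $n$. Let $\Delta$ be the smallest gap between its values. A network has hidden matrices
\[
A^\ell=W^\ell/\sqrt n+K^\ell/n\in\R^{n\times n},\qquad \ell=1,\dots,L,
\]
where $K^\ell=0$ initially. The deployed matrices are $Q_n(A^\ell)=Q(\sqrt nA^\ell)/\sqrt n$. For a full parameter vector $w$, the map $Q_n$ rounds the hidden matrices and leaves the input and output layers in full precision, as is common in practice. We write $\|\cdot\|_\infty$ for the largest absolute entry, and $\|v\|_n=\|v\|_2/\sqrt n$ for $v\in\R^n$.

\begin{assumption}[Threshold density]\label{ass:density}
Each $W=W^\ell$ has independent entries, and there are constants $\kappa,C_0>0$ such that
\[
\bigl|\E[Q(W_{ij}+s)-Q(W_{ij})]-\kappa s\bigr|\le C_0s^2\qquad\text{for all } i,j \text{ and } s\in\R .
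\]
\end{assumption}

This assumption concerns only the starting weights. The examples below are verified in Appendix~\ref{app:examples}.

\begin{example}[Random weights]\label{ex:random}
Suppose the entries are i.i.d.\ with a Lipschitz density $p$, and $Q$ jumps by $\Delta_j$ at the threshold $t_j$. Then Assumption~\ref{ass:density} holds with $\kappa=\sum_j\Delta_jp(t_j)$, if this sum is positive. For standard Gaussian entries and $Q=\operatorname{sign}$, we have $\kappa=\sqrt{2/\pi}$.
\end{example}

\begin{example}[An arbitrary checkpoint, dithered once]\label{ex:dither}
Let $Q$ round to a uniform grid with spacing $\Delta$ and extreme values $\pm h$. Take any matrix with entries in $[-h/2,h/2]$, and form $W$ by adding independent noise uniform on $[-\Delta/2,\Delta/2]$. Then Assumption~\ref{ass:density} holds with $\kappa=1$.
\end{example}

\begin{example}[Deep networks trained by SGD or Adam]\label{ex:mlp}
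For an input $x\in\R^d$, with $d$ fixed, let
\[
z^0=Ux,\qquad h^\ell=\phi(z^\ell),\qquad z^\ell=A^\ell h^{\ell-1},\qquad F=\langle a,h^L\rangle/n .
\]
We assume that $\phi$ and $\phi'$ are Lipschitz, as for tanh, GELU and SiLU, and that the loss derivative $\partial_F\mathcal L(F,y)$ is Lipschitz. For each of $U$, $a$ and $A^\ell$, let $G_k$ be $n$ times the minibatch gradient at step $k$. It is evaluated at $w_k$ in full-precision training, and at $Q_n(w_k)$ in QAT. The step subtracts $\eta\,\Phi_k(G_0,\dots,G_k)$ from $U$, $a$ and $K^\ell$, respectively. Here $\Phi_k$ is a Lipschitz function applied entrywise with $\Phi_k(0)=0$, and $\eta\ge0$ may depend on the layer and the step.

This is the maximal-update parametrization \cite{YH,YL}. It includes SGD, momentum, and Adam with a positive stabilizing constant. For SGD, the hidden matrices follow \eqref{eq:ste} with quantizer $Q_n$.
\end{example}

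To treat architectures and optimizers together, we describe training as a program. Let $\Xi$ be a finite set of training and test examples. A \emph{field} is a family $u=(u_\xi)_{\xi\in\Xi}$ of vectors in $\R^n$, and we put $\|u\|_n=\max_\xi\|u_\xi\|_n$. A \emph{program} starts from finitely many initial fields and executes a finite list of instructions. Each instruction creates a field $x$ from earlier fields in one of four ways.
\begin{enumerate}
\item[(I1)] \textbf{Entrywise map.} $x=\psi(u^1,\dots,u^m)$, where for some constant $\Lambda$ and all $p,\bar p\in\R^m$,
\[
|\psi(p)-\psi(\bar p)|\le\Lambda(1+\|\bar p\|_2)^\Lambda\|p-\bar p\|_2 .
\]
\item[(I2)] \textbf{Contraction.} $x_\xi=n^{-1}\langle u_\xi,v_\xi\rangle z_\xi$.
\item[(I3)] \textbf{Average over examples.} $x_\xi=\sum_\zeta\mu_\zeta u_\zeta$ for a probability vector $\mu$ on $\Xi$.
\item[(I4)] \textbf{Product with trained weights.} $x_\xi=Au_\xi$ or $x_\xi=A^\top u_\xi$, where for some $\ell$
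\[
A=\frac{W^\ell}{\sqrt n}+\frac Kn\quad\text{(full precision)}\qquad\text{or}\qquad A=Q_n\Bigl(\frac{W^\ell}{\sqrt n}+\frac Kn\Bigr)\quad\text{(quantized)}.
\]
The update is $K=\Psi(G^1,\dots,G^m)$, with $\Psi$ Lipschitz, applied entrywise, and $\Psi(0)=0$. Each $G^s=\sum_\zeta\mu^s_\zeta v^s_\zeta(z^s_\zeta)^\top$ is formed from earlier fields and a probability vector $\mu^s$ with at most $B$ nonzero entries.
\end{enumerate}
The instructions and the functions $\psi,\Psi$ are fixed. The \emph{data}, meaning $\Xi$, the initial fields and the probability vectors, may vary with $n$. So may the batch size $B$. Any fixed number of steps in Example~\ref{ex:mlp} is a program, including pretraining followed by QAT. Residual connections, normalization without learned gains, and attention with fixed numbers of tokens and heads can be added.

\begin{assumption}[Random initialization]\label{ass:init}
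The entries of $W^1,\dots,W^L$ are i.i.d.\ with a fixed sub-Gaussian law, $\E W_{ij}=\E Q(W_{ij})=0$, and $\sigma^2:=\E Q(W_{ij})^2>0$. The data are independent of these matrices, and $|\Xi|\le n^{C_0}$. With probability at least $1-C_0n^{-10}$, all entries of the initial fields are bounded by $C_0\log n$.
\end{assumption}

Throughout, $C$ denotes a constant that may change from line to line. It depends only on the quantizer, the program, and the constants and law in the assumptions. We take $n\ge C$. The phrase \emph{with high probability} means with probability at least $1-Cn^{-10}$, and $o_P(1)$ denotes a term tending to zero in probability as $n\to\infty$.

\section{Quantization of Wide Networks}\label{sec:results}

We first describe the effect of rounding on a trained matrix and use it to explain a failure of PTQ. We then turn to the dynamics of QAT.

\subsection{Linearity of Rounding and Failure of PTQ}

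For one hidden matrix, define
\[
\cE(K)=Q_n\Bigl(\frac W{\sqrt n}+\frac Kn\Bigr)-\frac{Q(W)}{\sqrt n}-\kappa\frac Kn,
\qquad
\epsilon_{n,B}=\min\bigl\{\sqrt B\,n^{-1/4},\;n^{-1/8}\bigr\}.
\]
Let $\Gamma(R,B)$ be the set of $n\times n$ matrices with entries $\langle p_i,p'_j\rangle$, where $p_i,p_j'\in\R^B$ have squared norm at most $R$. It contains the average of any $B$ outer products of vectors with entries bounded by $\sqrt R$. The union $\Gamma(R,\infty)$ over all $B$ is the max-norm ball of radius $R$.

\begin{theorem}[Uniform linearity of rounding]\label{thm:linear}
Suppose Assumption~\ref{ass:density} holds. Fix a Lipschitz function $\Psi:\R^m\to\R$ with $\Psi(0)=0$, on which $C$ may depend. Let $1\le R\le n^{1/4}$ and $1\le B\le\infty$. With high probability,
\[
\sup_{G^1,\dots,G^m\in\Gamma(R,B)}\bigl\|\cE\bigl(\Psi(G^1,\dots,G^m)\bigr)\bigr\|_\op\le CR\,\epsilon_{n,B}\log^2n .
\]
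\end{theorem}

For bounded $B$, no other way of choosing grid points gives a better exponent.

\begin{proposition}[Optimality]\label{prop:lower}
There is $c>0$ such that, for every rank-one sign matrix $K$ and all matrices $X,X'$ with entries in the range of $Q$,
\[
\|(X-X')/\sqrt n-\kappa K/n\|_\op\ge cn^{-1/4}.
\]
Under Assumption~\ref{ass:density}, we also have $\E\|\cE(\one\one^\top)\one\|_n^2\ge cn^{-1/2}$.
\end{proposition}

By Theorem~\ref{thm:linear}, rounding keeps the learned matrix $K$ up to the factor $\kappa$, even at one bit. It also replaces $W$ by $Q(W)$. This is a perturbation of order one in operator norm, and full-precision training never sees it. The next result shows that it can undo all of the training.

\begin{proposition}[PTQ fails and QAT recovers]\label{prop:ptq}
Let $W$ have i.i.d.\ standard Gaussian entries, and let $Q$ be any quantizer with $\E Q(W_{ij})=0$. Put
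\[
F(A)=\frac1n\sum_i\sin\bigl(\omega(A\one)_i\bigr),\qquad f=\tfrac12(F-y)^2,\qquad y=\tfrac1{50}.
\]
Obtain $w_\fp$ by $T_0$ steps of gradient descent from $W/\sqrt n$, and let $(w_k)$ be QAT from $w_\fp$. For every $\gamma\in(0,1/4]$ there is $\omega>0$ such that, if $\eta\omega^2\max\{1,\kappa\}\le1$, then for all fixed $T_0$ and $k$,
\begin{align*}
|F(w_\fp)-y|&\le y\,(1-\eta\omega^2/4)^{T_0}+o_P(1),\\
|F(Q_n(w_\fp))-y|&\ge y\,(1-\gamma)-o_P(1),\\
|F(Q_n(w_k))-y|&\le 2y\,(1-\kappa\eta\omega^2/4)^{k}+o_P(1).
\end{align*}
\end{proposition}

The untrained network has error $y+o_P(1)$. Direct rounding therefore leaves almost no improvement, however large the full-precision budget $T_0$.

\subsection{QAT Is Rounding Followed by Full-Precision Training}

The \emph{reference run} of a program uses the same data and instructions, except that each quantized product is taken with
\[
Q(W^\ell)/\sqrt n+\kappa\bar K/n .
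\]
Bars denote quantities computed in the reference run, which involves no rounding after the start. We call this run \emph{$M$-bounded} if all entries of its fields are at most $M$ in absolute value, and all matrices $W^\ell/\sqrt n$ and $Q(W^\ell)/\sqrt n$ have operator norm at most $M$.

\begin{theorem}[Asymptotic exactness of STE]\label{thm:main}
Fix a program and suppose Assumption~\ref{ass:density} holds. There is a constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] Let $M\ge2$ satisfy $(M\log n)^C\epsilon_{n,B}\le1$. With high probability, simultaneously for all data whose reference run is $M$-bounded, every field satisfies
\[
\|x-\bar x\|_n\le(M\log n)^C\epsilon_{n,B}.
\]
\item[(b)] If Assumption~\ref{ass:init} also holds, then with high probability the reference run is $(\log n)^C$-bounded and every field satisfies $\|x-\bar x\|_n\le\epsilon_{n,B}\log^Cn$.
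\end{enumerate}
\end{theorem}

Part (a) assumes nothing about the quantized run, and it applies to the checkpoints of Example~\ref{ex:dither}. Part (b) assumes nothing about either run. By the second claim of Proposition~\ref{prop:lower}, the exponent $1/4$ is sharp already for one quantized product.

We state the consequences for Example~\ref{ex:mlp}, under Assumptions~\ref{ass:density} and~\ref{ass:init}. The first is the main conclusion of this paper.

\begin{corollary}[Round, then train]\label{cor:commute}
Fix $T_0,T\ge0$, and let $w_\fp$ result from $T_0$ full-precision steps. Let $(w_k)$ be QAT from $w_0=w_\fp$. Let $(v_k)$ be full-precision training from $v_0=Q_n(w_\fp)$, with the same batches and optimizer and with the hidden learning rates multiplied by $\kappa$. With high probability, for all $k\le T$, all layers $\ell$ and all $\xi\in\Xi$,
\[
\bigl|F_\xi(Q_n(w_k))-F_\xi(v_k)\bigr|+\bigl\|h^\ell_\xi(Q_n(w_k))-h^\ell_\xi(v_k)\bigr\|_n\le\epsilon_{n,B}\log^Cn .
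\]
\end{corollary}

In the next two results, training is from scratch ($T_0=0$), the examples and batches are fixed, and $U$ and $a$ have independent standard Gaussian entries.

\begin{corollary}[Infinite-width limit]\label{cor:limit}
Suppose the optimizer is SGD, and all derivatives of $\phi$ and $\partial_F\mathcal L$ exist and are polynomially bounded. For each fixed $k$, the outputs $F_\xi(Q_n(w_k))$ converge in probability to deterministic limits. These are the limits of the full-precision network whose hidden weights are initialized as $N(0,\sigma^2/n)$ and trained with learning rate $\kappa\eta$.
\end{corollary}

For example, take $Q=\operatorname{sign}$, standard Gaussian $W^\ell$, and hidden learning rate $\eta\sqrt{\pi/2}$. This binary network has exactly the feature-learning limit of the usual Gaussian network with learning rate $\eta$.

\begin{corollary}[Global convergence at any depth and bitwidth]\label{cor:global}
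Let $\phi=\tanh$, and let the inputs be nonzero and pairwise nonparallel. Train only the hidden matrices, by \eqref{eq:ste} on $f=\frac12\sum_\xi(F_\xi-y_\xi)^2$. There are $c,\lambda>0$, independent of $n$, such that if $\|y\|_2\le c$ and $\eta\le c$, then for every fixed $k$,
\[
f(Q_n(w_k))\le\tfrac12\|y\|_2^2\,(1-\kappa\eta\lambda/2)^{2k}+o_P(1).
\]
\end{corollary}

Arbitrary labels reduce to this case through a large output multiplier that does not depend on $n$, as in \cite{chizat}. The multiplier is needed only to prove convergence of the full-precision run.

\subsection{Long Runs and Basin Recovery}

We now let the number of steps grow with $n$. Let $f\ge0$ be a $C^1$ function of the hidden matrices. For a tuple of matrices, $\|\cdot\|_\op$ is the largest operator norm and $\|\cdot\|_F$ is the Euclidean norm. Call a point $q$ \emph{$R$-regular} if $n\nabla_{A^\ell}f(q)\in\Gamma(R,\infty)$ for every $\ell$, and
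\[
\|\nabla f(x)-\nabla f(q)\|_F\le R\|x-q\|_\op\qquad\text{whenever }\|x-q\|_\op\le1 .
\]
For the average loss in Example~\ref{ex:mlp}, regularity follows from the absence of outliers. If the labels, the entries of $a$ and of the forward and backward signals, and the operator norms at $q$ are bounded by $H\ge2$, then $q$ is $H^C$-regular (Appendix~\ref{app:examples}). This can be checked during training.

\begin{theorem}[Stationarity with a vanishing floor]\label{thm:long}
Suppose Assumption~\ref{ass:density} holds. Run \eqref{eq:ste} with quantizer $Q_n$ from $w_0=(W^\ell/\sqrt n)_\ell$, and write $q_k=Q_n(w_k)$. Let $R,\eta,T$, which may depend on $n$, satisfy
\[
\kappa\eta R\le\tfrac12,\qquad \epsilon:=C\max\{1,\eta TR\}\,n^{-1/8}\log^2n\le\tfrac12 .
\]
Here $C$ depends only on $Q,\kappa,C_0$ and $L$. With high probability, if $q_0,\dots,q_{T-1}$ are $R$-regular, then
\[
\frac1T\sum_{k<T}\|\nabla f(q_k)\|_F^2\le\frac{2f(q_0)}{\kappa\eta T}+2R^2\epsilon^2 .
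\]
\end{theorem}

If $R$ and $f(q_0)$ are polylogarithmic, then $\eta T\asymp n^{1/12}$ gives the bound $\widetilde O(n^{-1/12})$. The number of examples and the bitwidth do not affect this exponent.

\begin{corollary}[Basin recovery]\label{cor:basin}
In Theorem~\ref{thm:long}, let $c_\perp>2R\epsilon$, and let $\mathcal T$ be any set. On the event of that theorem, suppose $T\ge4f(q_0)/(\kappa\eta c_\perp^2)$, and suppose each deployed iterate before the first visit to $\mathcal T$ is $R$-regular with $\|\nabla f(q_k)\|_F\ge c_\perp$. Then $q_k\in\mathcal T$ for some $k<T$.
\end{corollary}

The gradient lower bound plays the role of the sharp-valley condition in \cite{LMC}. Their recovery theorem also requires the Euclidean rounding error to be smaller than the narrowest width of the basin. At a fixed bitwidth this error has order $\sqrt n$, while a rank-one perturbation of order one can already change the loss by a constant. Corollary~\ref{cor:basin} has no such requirement.

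\section{Discussion}

For wide networks, our results answer the three questions of \cite{LMC}. Direct rounding can fail because it changes the random part of each matrix and rescales the learned part. Pretraining supplies the learned part, which survives rounding. QAT differs from further full-precision training because it continues from the rounded network, and it pays no second rounding cost. Its latent weights need not form a good model, which agrees with the observation in \cite{XLMC} that the latent loss can rise while the deployed loss falls. The theory also makes a quantitative prediction: to transfer a hidden learning rate from full precision to QAT, divide it by $\kappa$.

\textbf{Limitations.}
Theorem~\ref{thm:main} fixes the depth and the number of steps, and its constant grows rapidly with both. Theorem~\ref{thm:long} permits long runs, but it assumes regularity of the iterates. Neither covers training so long that typical weights move across a whole cell. We keep the grid fixed, and we do not quantize activations or the outer layers. Instruction (I1) excludes the derivative of ReLU and unclipped gated units, although Theorem~\ref{thm:linear} does not depend on the activation. Proposition~\ref{prop:ptq} concerns direct rounding and makes no claim about calibrated methods such as GPTQ \cite{gptq}. We do not know whether the exponent $1/8$ is sharp, or whether outputs converge faster than features. We report no experiments.

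\appendix

\section{Verification of the Examples}\label{app:examples}

\paragraph{Example~\ref{ex:random}.}
The expectation in Assumption~\ref{ass:density} equals $\sum_j\Delta_j\int_{t_j-s}^{t_j}p=\kappa s+O(s^2)$.

\paragraph{Example~\ref{ex:dither}.}
If $Z$ is the added noise, then $\E Q(x+Z)$ is $x$ clipped to $[-h,h]$. For $|x|\le h/2$, the error in Assumption~\ref{ass:density} is at most $|s|\one\{|s|>h/2\}\le2s^2/h$.

\paragraph{Example~\ref{ex:mlp} is a program.}
Store scalars as multiples of $\one$. Then (I2) computes both normalized inner products and products of a scalar with a vector. The initial fields are $\one$, $a$, the columns of $U$, the input coordinates and the labels. With $\chi=\partial_F\mathcal L(F,y)$, the backward signals are
\[
g^L=\chi a,\qquad b^\ell=\phi'(z^\ell)\odot g^\ell,\qquad g^{\ell-1}=(A^\ell)^\top b^\ell .
\]
The middle operation is of type (I1), because
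\begin{equation}\label{eq:onesided}
|\phi'(z)g-\phi'(\bar z)\bar g|\le C|g-\bar g|+|\bar g|\,|\phi'(z)-\phi'(\bar z)| .
\end{equation}
The rescaled gradients for $U$, $a$ and $A^\ell$ are the batch averages of $b^0x^\top$, $\chi h^L$ and $b^\ell(h^{\ell-1})^\top$. The first two updates use (I1)--(I3). The accumulated hidden update $K^\ell$ has the form required in (I4).

For Adam, $\Phi_k=m/(v+\varepsilon_0)$, where $m$ is a linear form in the past gradients and $v$ is a weighted Euclidean norm of them. Since $|m|\le Cv$ and $\varepsilon_0>0$, this function is Lipschitz.

The other components mentioned in the text use only sums, products by scalars, normalized inner products, and Lipschitz functions of scalars. The same is true of their backward passes. Here each token and head has its own fields, attention scores are scaled by $1/n$, and normalization has a positive stabilizing constant.

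\paragraph{Regularity.}
Under the stated bounds at $q$, the average of $b^\ell(h^{\ell-1})^\top$ lies in $\Gamma(CH^2,\infty)$. Let $\|x-q\|_\op=\delta\le1$. By induction over layers, the forward signals at $x$ and $q$ differ by at most $H^C\delta$ in $\|\cdot\|_n$. By \eqref{eq:onesided}, so do the backward signals. The identity $\|bh^\top/n\|_F=\|b\|_n\|h\|_n$ then gives $\|\nabla f(x)-\nabla f(q)\|_F\le H^C\delta$.

\section{Proofs in Section~\ref{sec:results}}

We use Bernstein's inequality, covering numbers of balls, the Johnson--Lindenstrauss lemma, and the tail and operator-norm bounds for independent centered sub-Gaussian variables, all in their standard forms \cite{vershynin}.

\subsection{Proof of Theorem~\ref{thm:linear}}

For nonempty $I,J\subset[n]$, write $X(I,J)=\sum_{i\in I,j\in J}X_{ij}$ and $\nu=\sqrt{|I||J|}$. Put
\[
D(K)=Q(W+K/\sqrt n)-Q(W),\qquad\text{so that}\qquad\cE(K)=D(K)/\sqrt n-\kappa K/n .
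\]
The first lemma is a version of the discrepancy bound in \cite{BN}.

\begin{lemma}\label{lem:cut}
If $|X(I,J)|\le\alpha\nu$ for all $I,J$, then $\|X\|_\op\le2\alpha(1+\log n)$.
\end{lemma}

\begin{proof}
Let $x\ge0$ have sorted entries $x_{(1)}\ge\dots\ge x_{(n)}$, and set $x_{(n+1)}=0$. Then $x=\sum_k(x_{(k)}-x_{(k+1)})\one_{I_k}$ with $|I_k|=k$, and
\[
\sum_k(x_{(k)}-x_{(k+1)})\sqrt k=\sum_kx_{(k)}(\sqrt k-\sqrt{k-1})\le\|x\|_2\sqrt{1+\log n}.
\]
Hence $|x^\top Xy|\le\alpha(1+\log n)\|x\|_2\|y\|_2$ for $x,y\ge0$. Splitting general vectors into positive and negative parts costs a factor $2$.
\end{proof}

Let $N_t$ be the $0/1$ matrix marking the entries with $Q(W_{ij}-t/\sqrt n)\ne Q(W_{ij}+t/\sqrt n)$. Only these entries can be changed by an update of size $t$. Thus
\begin{equation}\label{eq:dominate}
|K_{ij}|\le t\quad\Longrightarrow\quad|\cE(K)_{ij}|\le C(N_t)_{ij}/\sqrt n+\kappa t/n .
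\end{equation}

\begin{lemma}\label{lem:graph}
With high probability, for all $t\ge1$, every row and column of $N_t$ has at most $Ct\sqrt n$ ones, and for all $I,J$,
\[
N_t(I,J)\le C\nu\Bigl(t\nu/\sqrt n+\sqrt{\min\{t,\sqrt n\}\sqrt n\log n}\Bigr).
\]
\end{lemma}

\begin{proof}
The claims are trivial for $t\ge\sqrt n/2$. By monotonicity, it suffices to treat powers of two $t\le\sqrt n$. Assumption~\ref{ass:density} gives $\Delta\,\E(N_t)_{ij}\le2\kappa t/\sqrt n+2C_0t^2/n\le Ct/\sqrt n$.

A sum $Y$ of independent Bernoulli variables satisfies $\Pr(Y\ge2\E Y+u)\le e^{-u}$. Taking $u=14\log n$ proves the row and column bounds. Next take $u=14(|I|+|J|)\log n$. There are at most $n^{|I|+|J|}$ pairs of sets of given sizes, so a union bound gives
\[
N_t(I,J)\le Ct\nu^2/\sqrt n+C(|I|+|J|)\log n .
\]
By symmetry, suppose $|I|\le|J|$. The row bound also gives $N_t(I,J)\le Ct\sqrt n|I|$. The claim follows from $\min\{|J|\log n,\;t\sqrt n|I|\}\le\nu\sqrt{t\sqrt n\log n}$.
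\end{proof}

\begin{lemma}\label{lem:entropy}
Let $\mathcal K$ be a deterministic set of matrices with entries in $[-M,M]$, where $M\ge1$. Suppose it is covered by at most $e^{rn}$ balls of radius $\theta\le M$ in $\|\cdot\|_\infty$, where $r\ge\log n$. With high probability,
\[
\sup_{K\in\mathcal K}\|\cE(K)\|_\op\le C\log n\,\bigl(\sqrt{Mr}\,n^{-1/4}+\theta+M^2n^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:cut}. Set $\nu_0=n^{3/4}\sqrt{r/M}$.

\smallskip\noindent\textbf{Small rectangles.} If $\nu\le\nu_0$, then \eqref{eq:dominate} and Lemma~\ref{lem:graph} give, for all $K\in\mathcal K$,
\[
|\cE(K)(I,J)|\le C\nu\bigl(M\nu/n+\sqrt{M\log n}\,n^{-1/4}\bigr)\le C\nu\sqrt{Mr}\,n^{-1/4}.
\]

\noindent\textbf{Large rectangles.} Let $\nu>\nu_0$. Discard the balls that miss $\mathcal K$. For each remaining center, form $K^\pm$ by adding $\pm\theta$ to all its entries. These are deterministic matrices with entries bounded by $3M$. The entries of $D(K^\pm)$ are independent and bounded, with second moments at most $CM/\sqrt n$. By Bernstein's inequality,
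\[
\bigl|D(K^\pm)(I,J)-\E D(K^\pm)(I,J)\bigr|\le C\bigl(\nu\sqrt{Mr}\,n^{1/4}+rn\bigr)\le C\nu\sqrt{Mr}\,n^{1/4},
\]
except with probability $2e^{-4rn}$. There are at most $2e^{rn}4^n$ choices of $(K^\pm,I,J)$, so all these bounds hold with high probability.

Every $K\in\mathcal K$ lies entrywise between some $K^-$ and $K^+$. Since $Q$ is nondecreasing, $D(K^-)\le D(K)\le D(K^+)$ entrywise. Assumption~\ref{ass:density} gives
\[
\bigl|\E D(K^\pm)_{ij}/\sqrt n-\kappa K_{ij}/n\bigr|\le2\kappa\theta/n+9C_0M^2n^{-3/2}.
\]
Summing over the $\nu^2\le\nu n$ entries of $I\times J$, we obtain
\[
|\cE(K)(I,J)|\le C\nu\bigl(\sqrt{Mr}\,n^{-1/4}+\theta+M^2n^{-1/2}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Apply Lemma~\ref{lem:entropy} to the image of $\Gamma(R,B)^m$ under $\Psi$, with $M=CR$. Since $R\le n^{1/4}$, we have $M^2n^{-1/2}\le CRn^{-1/4}$.

For finite $B$, the ball of radius $\sqrt R$ in $\R^B$ has a $\sqrt R\,n^{-1/4}$-net of size at most $(3n^{1/4})^B$. Moving the $2n$ vectors $p_i,p_j'$ to this net changes each inner product by at most $2Rn^{-1/4}$. We may therefore take $\theta=CRn^{-1/4}$ and $r=CB\log n$. This gives the bound $CR\sqrt B\,n^{-1/4}\log^2n$.

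For arbitrary $B$, the Johnson--Lindenstrauss lemma maps the $2n$ vectors into dimension $B'=\lceil Cn^{1/4}\log n\rceil$, changing their inner products and squared norms by at most $Rn^{-1/8}$. Each element of $\Gamma(R,\infty)$ is thus entrywise within $Rn^{-1/8}$ of an element of $\Gamma(2R,B')$. We may take $\theta=CRn^{-1/8}$ and $r=Cn^{1/4}\log^2n$. This gives the bound $CRn^{-1/8}\log^2n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Closeness in $\|\cdot\|_n$ does not bound the individual entries of the quantized run, so Theorem~\ref{thm:linear} does not apply to it directly. The next lemma controls the exceptional neurons.

\begin{lemma}\label{lem:crude}
On the event of Lemma~\ref{lem:graph}, every matrix $K$ has the following properties.
\begin{enumerate}
\item[(i)] If $t\ge1$ and $|K_{ij}|\le t$ for all $j\in J$, then $\sum_{j\in J}|\cE(K)_{ij}|\le Ct$. The same holds for columns.
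\item[(ii)] If $|K_{ij}|\le\gamma_i\gamma_j$ for all $i,j$, where $1\le\gamma_i\le n$, then $\|\cE(K)\|_\op\le C\|\gamma\|_n^2\log^4n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:dominate} and the row and column bounds. For (ii), partition $[n]$ into the $O(\log n)$ sets $I_p=\{i:2^{p-1}\le\gamma_i<2^p\}$. They satisfy $2^p\sqrt{|I_p|}\le2\sqrt n\|\gamma\|_n$. For $I\subset I_p$, $J\subset I_q$ and $t=2^{p+q}$, it follows that $t\nu\le4n\|\gamma\|_n^2$. By \eqref{eq:dominate} and Lemma~\ref{lem:graph},
\[
|\cE(K)(I,J)|\le C\nu\bigl(\|\gamma\|_n^2+\sqrt{\log n}\bigr).
\]
Apply Lemma~\ref{lem:cut} to each of the $O(\log^2n)$ blocks and add the bounds, using $\|\gamma\|_n\ge1$.
\end{proof}

\begin{lemma}[Stability without rounding]\label{lem:stable}
Let $M\ge2$ and $\delta\le1$. Consider two sets of input fields with $\|\bar u\|_\infty\le M$ and $\|u-\bar u\|_n\le\delta$ for each input. Then the outputs of (I1), (I2) and (I3) differ by at most $M^C\delta$ in $\|\cdot\|_n$. The same holds for products with $X+cK/n$ and $X+c\bar K/n$, or with their transposes. Here $\|X\|_\op\le M$, $c\in\{1,\kappa\}$, and $K,\bar K$ are formed from the two sets of inputs as in (I4).
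\end{lemma}

\begin{proof}
For (I1), use the defining inequality. For (I2), use trilinearity and the Cauchy--Schwarz inequality. For (I3), use the triangle inequality. For the product, $\|G^s-\bar G^s\|_F\le(2M+1)n\delta$, and hence $\|K-\bar K\|_F\le CMn\delta$. Also $\|\bar K\|_\infty\le CM^2$. The outputs differ by at most
\[
M\delta+c(M+1)\|K-\bar K\|_F/n+c\delta\|\bar K\|_F/n\le CM^2\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on the event of Lemma~\ref{lem:graph} for each $W^\ell$, and on the event of Theorem~\ref{thm:linear} for each quantized instruction, with its function $\Psi$ and $R=8mM^2$. The smallness hypothesis ensures $R\le n^{1/4}$ if $C$ is large enough. These events do not depend on the data.

Suppose all earlier fields have error at most $\delta$, where $\epsilon_{n,B}\le\delta\le1$. We show that the next field has error at most $(M\log n)^C\delta$. The theorem then follows by induction over the finitely many instructions, with the smallness hypothesis keeping $\delta\le1$. By Lemma~\ref{lem:stable}, it suffices to bound $\|\cE(K)u_\xi\|_n$ for a quantized product. The transposed case is symmetric.

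\smallskip\noindent\textbf{Step 1: Isolate the large coordinates.}
Define
\[
\beta_i^2=\sum_{s=1}^m\sum_\zeta\mu^s_\zeta\bigl((v^s_{\zeta,i})^2+(z^s_{\zeta,i})^2\bigr),
\]
and define $\bar\beta$ in the same way from the reference run. The Cauchy--Schwarz and triangle inequalities give
\[
|K_{ij}|\le C\beta_i\beta_j,\qquad\|\bar\beta\|_\infty\le\sqrt{2m}\,M,\qquad\|\beta-\bar\beta\|_n\le\sqrt{2m}\,\delta .
\]
Let $H=\{i:\beta_i>2\sqrt{2m}\,M\}$. On $H$ we have $\beta_i\le2|\beta_i-\bar\beta_i|$, so
\begin{equation}\label{eq:heavy}
\|\beta\odot\one_H\|_n\le2\sqrt{2m}\,\delta,\qquad\|\one_H\|_n\le\delta/M .
\end{equation}
Let $\tilde u$ be $\bar u_\xi$ with its coordinates in $H$ set to zero. Then $\|u_\xi-\tilde u\|_n\le2\delta$. Apply Lemma~\ref{lem:crude}(ii) with $\gamma_i=C(1+\beta_i)$, for which $\|\gamma\|_n\le CM$ and $\gamma_i\le CM\sqrt n\le n$. We obtain
\[
\|\cE(K)(u_\xi-\tilde u)\|_n\le CM^2\delta\log^4n .
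\]

\noindent\textbf{Step 2: Rows outside $H$.}
Setting the rows and columns in $H$ of each $G^s$ to zero gives a matrix in $\Gamma(8mM^2,B)$. Let $K^\circ$ be the result of applying $\Psi$ to these matrices. It agrees with $K$ on $H^c\times H^c$. Since $\tilde u$ vanishes on $H$, the vectors $\cE(K)\tilde u$ and $\cE(K^\circ)\tilde u$ agree outside $H$. By Theorem~\ref{thm:linear},
\[
\|\one_{H^c}\odot\cE(K)\tilde u\|_n\le CM^3\epsilon_{n,B}\log^2n .
\]

\noindent\textbf{Step 3: Rows in $H$.}
For $i\in H$ and $j\notin H$, we have $|K_{ij}|\le CM\beta_i$. Lemma~\ref{lem:crude}(i) gives $|(\cE(K)\tilde u)_i|\le CM^2\beta_i$. By \eqref{eq:heavy},
\[
\|\one_H\odot\cE(K)\tilde u\|_n\le CM^2\delta .
\]
Adding the three bounds completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a), it suffices to bound the reference run. Condition on the data. Every product in this run uses a matrix $X+c\bar K/n$ or its transpose, where $X$ is $W^\ell/\sqrt n$ or $Q(W^\ell)/\sqrt n$. With high probability, all these $X$ have operator norm at most $C$.

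For $i\in[n]$, let $X^{(i)}$ be $X$ with row and column $i$ set to zero. Then $\|X^{(i)}\|_\op\le\|X\|_\op$. Denote by $u^{(i)}$ the fields of the reference run in which every $X$ is replaced by $X^{(i)}$. They are independent of row and column $i$ of every $W^\ell$. The sub-Gaussian tail bound and a union bound give, with high probability,
\begin{equation}\label{eq:loo}
|(Xu^{(i)}_\xi)_i|+|(X^\top u^{(i)}_\xi)_i|\le C\sqrt{\log n}\,\|u^{(i)}_\xi\|_n
\end{equation}
for all $X$, $i$, $\xi$ and fields $u$. This is the only place where $|\Xi|\le n^{C_0}$ is used.

Suppose that, for some $M$ with $C\log n\le M\le\sqrt n$, all earlier fields satisfy
\[
\|\bar u\|_\infty\le M,\qquad\max_i\|u^{(i)}-\bar u\|_n\le M/\sqrt n .
\]
The initial fields do so with $M=C\log n$. We show that the next field does so with $M^C$ in place of $M$. For (I1)--(I3), the first bound is immediate and the second is Lemma~\ref{lem:stable}.

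Consider a product, which by symmetry we take to be untransposed. By \eqref{eq:loo},
\[
|(X\bar u_\xi)_i|\le|(Xu^{(i)}_\xi)_i|+\|X\|_\op\|\bar u_\xi-u^{(i)}_\xi\|_2\le CM\sqrt{\log n}.
\]
Together with $\|\bar K\bar u_\xi/n\|_\infty\le CM^3$, this gives the first bound. For the second, note that
\[
\|(X-X^{(i)})\bar u_\xi\|_2\le|(X\bar u_\xi)_i|+\|X\|_\op|\bar u_{\xi,i}|\le CM\sqrt{\log n}.
\]
The rest of the difference is bounded by Lemma~\ref{lem:stable}, applied with $X^{(i)}$ and $\delta=M/\sqrt n$. After finitely many instructions, $M$ is still bounded by a fixed power of $\log n$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:commute}--\ref{cor:global}}

\begin{proof}[Proof of Corollary~\ref{cor:commute}]
For a hidden layer, let $K_\fp$ be the pretraining update. Let $K'$ be the sum of the later optimizer steps, before multiplication by $\kappa$. Pretraining followed by QAT is a program whose quantized products use the update $K_\fp+K'$.

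Pretraining followed by $(v_k)$ is also a program. Its hidden matrix is $Q_n(W/\sqrt n+K_\fp/n)+\kappa K'/n$. A product with this matrix equals the quantized product with update $K_\fp$, plus the full-precision product with update $\kappa K'$, minus the full-precision product with update $0$.

After pretraining, both reference runs use the matrix $Q(W)/\sqrt n+\kappa(K_\fp+\bar K')/n$. By induction on the steps, they have the same signals and outputs. Apply Theorem~\ref{thm:main}(b) to both programs and use the triangle inequality.
\end{proof}

We next use the master theorem of Golikov and Yang \cite{GY}. Consider a fixed computation that starts from independent standard Gaussian vectors. It may use products with $n\times n$ matrices and their transposes, coordinate averages, and entrywise functions of earlier vectors and averages whose derivatives of all orders are polynomially bounded. Suppose the matrices are independent of each other and of the initial vectors. Suppose their entries are independent, with mean zero, variance $1/n$, and $p$-th absolute moments $O(n^{-p/2})$ for every $p$. Then each average converges almost surely to the same deterministic limit as for Gaussian matrices.

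\begin{proof}[Proof of Corollary~\ref{cor:limit}]
With $T_0=0$ and SGD, each learned matrix in $(v_k)$ is a finite sum of outer products. A product with it can therefore be written using coordinate averages. So the run $(v_k)$ is a computation of the above kind, with matrices $Q(W^\ell)/(\sigma\sqrt n)$. Combine the master theorem with Corollary~\ref{cor:commute}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
By Corollary~\ref{cor:commute}, it suffices to treat gradient descent $(v_k)$ with step $\kappa\eta$. We follow the usual tangent-kernel argument \cite{chizat,du}.

\smallskip\noindent\textbf{Step 1: The initial kernel.}
By the master theorem, the normalized Gram matrices of the features at $v_0$ converge to those of the Gaussian network. These are $\Sigma^\ell=\E\,\phi(Z^\ell)\phi(Z^\ell)^\top$, where $Z^0_\xi=\langle u,x_\xi\rangle$ for a standard Gaussian $u$, and $Z^\ell\sim N(0,\sigma^2\Sigma^{\ell-1})$.

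The functions $u\mapsto\phi(\langle u,x_\xi\rangle)$ are linearly independent. To see this, take a linear relation and fix $\xi$. For each $\zeta\ne\xi$, differentiate in a direction orthogonal to $x_\zeta$ but not to $x_\xi$. Only the term $\xi$ remains, and its coefficient must vanish because $\phi$ is not a polynomial. Thus $\Sigma^0\succ0$. Inductively, $Z^\ell$ has full support and $\Sigma^\ell\succ0$ for $\ell\ge1$.

Let $\cJ$ be the Jacobian of the outputs with respect to the hidden matrices, and let $\Theta=\cJ(v_0)\cJ(v_0)^\top$. The contribution of $A^L$ to $\Theta$ converges to $\E[\phi'(Z^L)\phi'(Z^L)^\top]\odot\Sigma^{L-1}$. The first factor is positive semidefinite with positive diagonal, so this Schur product is positive definite. Hence, for some $\lambda>0$, we have $\lambda I\preceq\Theta\preceq CI$ with probability tending to one. With such probability, the operator norms at $v_0$ and the empirical fourth moments of the backward signals (computed with $\chi=1$) are also at most $C$. Finally, $F(v_0)=o_P(1)$, because $a$ is centered and independent of the bounded features.

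\smallskip\noindent\textbf{Step 2: Contraction.}
If $\|v-v_0\|_\op=\delta\le1$, the preactivations differ by at most $C\delta$ in $\|\cdot\|_n$. By H\"older's inequality and the boundedness of $\phi'$, the last term of \eqref{eq:onesided} then has $\|\cdot\|_n$-norm at most $C\sqrt\delta$. Therefore $\|\cJ(v)-\cJ(v_0)\|_\op\le C\sqrt\delta$. Choose a constant radius $\rho$ such that $\|\cJ(v)\cJ(v')^\top-\Theta\|_\op\le\lambda/2$ for all $v,v'$ within $\rho$ of $v_0$.

Let $e_k=F(v_k)-y$. Then $e_{k+1}=(I-\kappa\eta\bar\cJ_k\cJ(v_k)^\top)e_k$, where $\bar\cJ_k$ is the average of $\cJ$ over the segment $[v_k,v_{k+1}]$. For small $\eta$, this gives $\|e_{k+1}\|_2\le(1-\kappa\eta\lambda/2)\|e_k\|_2$ whenever the segment lies in the ball. By induction,
\[
\|v_{k+1}-v_0\|_F\le C\kappa\eta\sum_{s\le k}\|e_s\|_2\le2C\|e_0\|_2/\lambda .
\]
Since $\|e_0\|_2=\|y\|_2+o_P(1)$, the right side is less than $\rho$ when $c$ is small. So every segment lies in the ball, and the claim follows.
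\end{proof}

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:ptq}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $K=uv^\top$ with sign vectors $u,v$. Put $D=X-X'$ and $E=D/\sqrt n-\kappa K/n$. We may assume $\|E\|_\op\le\kappa/2$, which gives $u^\top Dv\ge\kappa n^{3/2}/2$. Since $D_{ij}^2\ge\Delta|D_{ij}|$, we have $\|D\|_F^2\ge\Delta\kappa n^{3/2}/2$. Therefore
\[
\|E\|_\op\ge\|E\|_F/\sqrt n\ge\sqrt{\Delta\kappa/2}\;n^{-1/4}-\kappa n^{-1/2}.
\]
For the second claim, the entries of $D(\one\one^\top)$ are independent and nonnegative, with mean $\kappa/\sqrt n+O(1/n)$. Their variances are at least $\Delta\kappa/\sqrt n-O(1/n)$. The variance of each coordinate of $\cE(\one\one^\top)\one$ is an average of $n$ such variances.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ptq}]
\textbf{Step 1: Full-precision dynamics.}
Put $\theta=\omega A\one$, $e=y-F(A)$ and $m=n^{-1}\sum_i\cos^2\theta_i$. A gradient step of size $\lambda/\omega^2$, with $\lambda\le1$, sends $\theta$ to $\theta+\lambda e\cos\theta$. The new values satisfy
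\[
|e^+|\le(1-\lambda m)|e|+\lambda^2e^2/2,\qquad|m^+-m|\le\lambda|e| .
\]
Suppose $|e_0|\le0.03$ and $m_0\ge0.45$. As long as $m\ge0.3$, the error contracts by the factor $1-\lambda/4$. The total change in $m$ is then at most $4|e_0|\le0.12$. By induction,
\begin{equation}\label{eq:sine}
|e_k|\le(1-\lambda/4)^k|e_0|\qquad\text{for all }k .
\end{equation}
At initialization, the $\theta_i$ are i.i.d.\ $N(0,\omega^2)$. So $e_0\to y$ and $m_0\to(1+e^{-2\omega^2})/2$ in probability. This proves the first claim.

\smallskip\noindent\textbf{Step 2: Rounding.}
Let $g=W\one/\sqrt n$ and $\hat g=Q(W)\one/\sqrt n$. By induction on the steps and the law of large numbers, each $e_k$ has a deterministic limit in probability. Moreover, at $w_\fp$ we have $\max_i|\theta_i-\vartheta(g_i)|=o_P(1)$ for a deterministic Lipschitz function $\vartheta$. The learned matrix has the form $v\one^\top$ with $\|v\|_\infty\le2\eta\omega T_0$. By Theorem~\ref{thm:linear}, the rounded phases $\hat\theta=\omega Q_n(w_\fp)\one$ satisfy
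\[
\bigl\|\hat\theta-\omega\hat g-\kappa(\vartheta(g)-\omega g)\bigr\|_n=o_P(1).
\]
The pairs $(g_i,\hat g_i)$ are i.i.d.\ and converge in law to a centered Gaussian pair. In that pair, the conditional variance of the second coordinate given the first is
\[
s^2=\E Q(W_{ij})^2-\bigl(\E W_{ij}Q(W_{ij})\bigr)^2 .
\]
It is positive because $Q$ is bounded and nonconstant. Apply the law of large numbers, and compute the limiting expectation by conditioning on the first coordinate. For $p=1,2$, this gives
\[
\Bigl|\frac1n\sum_je^{\mathrm ip\hat\theta_j}\Bigr|\le e^{-p^2\omega^2s^2/2}+o_P(1),
\]
whatever the function $\vartheta$. Choose $\omega$ with $e^{-\omega^2s^2/2}\le\gamma y$. The case $p=1$ proves the second claim.

\smallskip\noindent\textbf{Step 3: Recovery.}
The same bounds show that $|e|\le0.025+o_P(1)$ and $m\ge0.49-o_P(1)$ at $Q_n(w_\fp)$. Hence \eqref{eq:sine} applies to gradient descent from this point, with $\lambda=\kappa\eta\omega^2$. The network is Example~\ref{ex:mlp} with $L=d=1$, input $1$, $\phi=\sin(\omega\,\cdot)$, and frozen outer layers $U=\frac{\pi}{2\omega}\one$ and $a=\one$. Corollary~\ref{cor:commute} gives the third claim.
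\end{proof}

\subsection{Proofs of Theorem~\ref{thm:long} and Corollary~\ref{cor:basin}}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $R'=\max\{1,\eta TR\}$. The hypothesis on $\epsilon$ implies $R'\le n^{1/4}$. For each layer, work on the event of Theorem~\ref{thm:linear} for $\Gamma(R',\infty)$, with $\Psi$ the identity.

Put $g_k=\nabla f(q_k)$ and $x_k=q_0-\kappa\eta\sum_{s<k}g_s$. Concatenating factors shows that $\Gamma(R_1,\infty)+\Gamma(R_2,\infty)\subset\Gamma(R_1+R_2,\infty)$. For $k\le T$, each block of the update $-\eta n\sum_{s<k}g_s$ therefore lies in $\Gamma(R',\infty)$. It follows that $\|q_k-x_k\|_\op\le\epsilon$.

For $k<T$ we have $\|g_k\|_\op\le R$, so the segment $[x_k,x_{k+1}]$ lies within $\epsilon+\kappa\eta R\le1$ of $q_k$. Integrating the gradient along this segment and using regularity of $q_k$, we get
\begin{align*}
f(x_{k+1})-f(x_k)&\le-\kappa\eta\Bigl(\|g_k\|_F^2-R\epsilon\|g_k\|_F-\tfrac12\kappa\eta R\|g_k\|_F^2\Bigr)\\
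&\le-\kappa\eta\Bigl(\tfrac12\|g_k\|_F^2-R^2\epsilon^2\Bigr).
\end{align*}
Sum over $k<T$, and use $x_0=q_0$ and $f(x_T)\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basin}]
If none of $q_0,\dots,q_{T-1}$ lies in $\mathcal T$, then Theorem~\ref{thm:long} gives $c_\perp^2\le c_\perp^2/2+2R^2\epsilon^2<c_\perp^2$, a contradiction.
\end{proof}

\end{document}
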